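\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\gV}{\mathcal V}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf The Approximation Threshold of Cardinality-Constrained\\ Bilevel Capacity Expansion at Every Expansion Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cardinality-constrained bilevel capacity expansion problem (CCBCEP), a planner widens at most $\tau$ links of a road network and travelers respond with a user equilibrium. The existing algorithm finds approximately stationary plans, with no bound on their cost. We determine how close to the optimum a polynomial-time algorithm can come. Suppose that travel times have the BPR form with power $p$, that a capacity can grow by a factor of at most $\kappa$, and that each project may have a minimum size. We define a constant $\alpha_p(\kappa)$ by an inequality on a single link and give a deterministic $(\alpha_p(\kappa)+\epsilon)$-approximation. For every $\kappa>1$ and every $p\le8$, we prove that any smaller factor is NP-hard. The threshold behaves like $1+\frac{\sqrt2}{4}p(\kappa-1)$ as $\kappa\to1$, so for modest expansions it lies well below the price of anarchy. The algorithm rounds a linear program that retains the equilibrium condition in averaged form. If minimum sizes are not allowed, we prove the same threshold for small and for large $\kappa$. In between, we obtain a lower bound that is numerically close but is not shown to match.
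\end{abstract}

\section{Introduction}

A planner who widens roads cannot tell travelers which routes to take. The bilevel capacity expansion problem (BCEP) models this by evaluating each plan at the user equilibrium (UE) that it induces \cite{LeBlanc,AL}. Since only a few construction projects can be undertaken, Guo and Li \cite{GL} proposed to limit the number of widened links and to optimize their locations and sizes together. Their algorithm for the resulting problem, CCBCEP, reaches an approximate KKT point and outperforms link prescreening in experiments.

The reason for selecting links by optimization is that other selections may be far from optimal. A stationarity guarantee leaves this concern open, because it does not compare the chosen links with other sets of links. We therefore ask what global guarantee is possible in polynomial time.

The usual way to obtain such a guarantee is to compare a plan with the system optimum, in which the planner also controls the routes. This comparison loses the price of anarchy, about $2.15$ for standard Bureau of Public Roads (BPR) functions \cite{R03}, even if capacities can hardly change. It therefore cannot give the right answer for modest expansions, such as adding one lane to a four-lane road. There the equilibrium constraint must enter both the algorithm and the lower bound.

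\subsection{Our approach}

Let $p$ be the BPR power and $\kappa$ the largest factor by which a capacity may grow. We allow each project a minimum size, such as one lane. The model of \cite{GL}, in which all minimum sizes are zero, will be called the \emph{continuous case}. Theorem~\ref{thm:main} gives the following for a constant $\alpha_p(\kappa)$ defined in Section~\ref{sec:prop}.
\begin{itemize}
\item CCBCEP can be approximated within $\alpha_p(\kappa)+\epsilon$ on every network, with any nondecreasing expansion costs and without exceeding the limit $\tau$.
\item For $p\le8$ and every $\kappa>1$, it is NP-hard to approximate it within $\alpha_p(\kappa)-\epsilon$.
\item In the continuous case, the same hardness holds when $\kappa$ is close to $1$ and when $\kappa$ is large.
\end{itemize}
For $p=4$, the threshold is about $1.36$ at $\kappa=1.25$ and about $1.78$ at $\kappa=1.5$.

The algorithm gives each link a lottery over expansions and flows. The UE condition implies a convex constraint on these lotteries, so the best ones can be found by linear programming. After rounding we have two variational inequalities, one for the lotteries and one for the equilibrium of the rounded plan. Combining them reduces the analysis to one link.

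The reduction turns the worst case of this one-link analysis into a network. Part of the loss comes from hiding which links should be widened together. The rest comes from travelers who seek out whichever links the planner widens and add congestion on the way. We design their routes so that these travelers are attracted by any set of links unrelated to the hidden set, but not by the hidden set itself.

\subsection{Related work}

Scalable BCEP methods, such as those of \cite{GL} and \cite{TSG}, come with stationarity guarantees. Approximation guarantees are known for models without a cardinality constraint. When capacities are bought from zero at linear cost, Marcotte \cite{Marcotte} obtained the factor $5/4$ for affine travel times. Gairing, Harks and Klimm \cite{GHK} improved this to $49/41$ and proved APX-hardness.

The closest earlier result is that of Bhaskar, Ligett and Schulman \cite{BLS}, who allow existing capacities and impose a linear budget. They show that the system-optimal plan is within the price of anarchy of the optimum, and that this factor is best possible for affine travel times (see also \cite{GHK}). Their reduction, like Roughgarden's for link removal \cite{R06}, needs links that can be closed completely, so it does not apply to bounded $\kappa$. Sparse interventions have been studied for a single origin--destination (OD) pair \cite{CCOP,CLSWZ}. We know of no published approximation guarantee for CCBCEP.

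Several of our tools are borrowed. Bounding equilibrium costs link by link through a variational inequality follows \cite{CSS}. Our relaxed equilibrium constraint is an analogue of coarse correlated equilibrium \cite{MV}, and linear programs with a distribution for each resource appear in \cite{MS}. The rounding is Madow's systematic sampling \cite{Madow}. The way we hide a set of links follows Feige \cite{Feige} and its adaptation to atomic congestion games by Paccagnan and Gairing \cite{PG}. The use of expanding structures of large girth is standard in constraint satisfaction \cite{Kun}.

\subsection{Organization}

Section~\ref{sec:set} defines the problem. Section~\ref{sec:model} introduces the relaxation and the constant $\alpha_p(\kappa)$. Sections~\ref{sec:alg} and~\ref{sec:hard} give the algorithm and the matching hardness. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:con} lists what remains open. Proofs are collected in the appendix.

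\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. A bar denotes a mean, as in $\bar x=\E x$. The inner product is $\langle\cdot,\cdot\rangle$, and $f\sim g$ means $f/g\to1$.

\section{Problem Setting}\label{sec:set}

We are given a strongly connected directed network with positive OD demands. Let $\gV$ be the polytope of link flows that meet the demands. A link $a$ with added capacity $y_a$ and flow $v_a$ has travel time
\[
t_a(y_a,v_a)=t_{a,0}+k_a\Big(\frac{v_a}{c_a+y_a}\Big)^p,\qquad t_{a,0},k_a,c_a>0 .
\]
All data are rational, and $p\ge1$ is a fixed integer. The standard BPR function has $p=4$ and $k_a=0.15\,t_{a,0}$. The UE flow $v(y)$ is the unique $v\in\gV$ with
\begin{equation}\label{vi}
\langle t(y,v),v\rangle\le\langle t(y,v),v'\rangle\qquad\text{for all }v'\in\gV .
\end{equation}
The expansion costs $G_a$ are nonnegative, nondecreasing and computable in polynomial time. Given a weight $\eta>0$ and an integer $\tau$, the problem is
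\[
\text{CCBCEP}\qquad
\begin{aligned}
\OPT=\min_y\ \ &F(y)=\langle t(y,v(y)),v(y)\rangle+\eta\sum_aG_a(y_a)\\
\text{s.t.}\ \ &y_a\in\{0\}\cup[l_a,u_a]\ \text{ for all }a,\qquad |\{a:y_a>0\}|\le\tau .
\end{aligned}
\]
The continuous case is $l=0$, and the \emph{lane case} is $l=u$. Throughout, $\kappa>1$ is a fixed rational number and $c_a+u_a\le\kappa c_a$ for every link.

\section{Our Model}\label{sec:model}

\subsection{A relaxation that retains the equilibrium condition}

Fix $\epsilon\in(0,1)$. For each link $a$, take a finite grid of pairs $(y_a,x_a)$, each consisting of a permitted expansion and a flow. Our variables are probability distributions on these grids, which we call lotteries. With $t_a=t_a(y_a,x_a)$, consider
\begin{align}
\text{LP}\qquad\min\ \ &\sum_a\E\big[t_ax_a+\eta G_a(y_a)\big]\notag\\
\text{s.t.}\ \ &\sum_a\Pr(y_a>0)\le\tau,\qquad (\E x_a)_a\ge f\ \text{ for some }f\in\gV,\label{lp1}\\
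&\sum_a\E[t_ax_a]\le(1+\epsilon)\min_{v\in\gV}\sum_a\E[t_a]\,v_a .\label{lp2}
\end{align}
Constraint \eqref{lp2} says that travelers gain almost nothing by committing to the routes that are shortest on average. By shortest-path duality, it can be written with node potentials and polynomially many linear inequalities.

\begin{proposition}\label{prop:lp}
Grids for which LP has value at most $(1+\epsilon)\OPT$ can be constructed in time polynomial in the input size and $1/\epsilon$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:lp}.

\subsection{Properties of a single link}\label{sec:prop}

A \emph{state} is a finitely supported random pair $(c,w)$, consisting of a relative capacity $c\in[1,\kappa]$ and a volume-to-capacity ratio $w\ge0$. Its flow is $cw$ and its delay is $w^p$. We compare a \emph{benchmark} state, with flow $x$ and delay $t$, and a \emph{response} state, with flow $v$ and delay $r$. Put
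\[
\Gamma=\E[rv],\qquad Q=\E[tx],\qquad P=\bar r\,\bar x,\qquad C=\bar t\,\bar v .
\]
A \emph{profile} is a pair of states in each of which $c=\kappa$ with probability $z$, $c=1$ otherwise, and $w$ is a function of $c$. It is given by five numbers $(z,x_0,x_1,v_0,v_1)$, where index $1$ refers to $c=\kappa$. Thus $t_0=x_0^p$, $t_1=(x_1/\kappa)^p$, $r_0=v_0^p$ and $r_1=(v_1/\kappa)^p$.

\begin{definition}\label{def:alpha}
Let $K=\max_{0\le z\le1}(1-z+z\kappa)^p(1-z+z\kappa^{-p})$, the classical generalized Kantorovich constant. For $\sigma\in[0,1]$, let $\rho(\sigma)$ be the maximum of $P+\sigma C-Q$ over profiles with $\Gamma=1$. Define
\[
\alpha=\alpha_p(\kappa)=
\begin{cases}
\displaystyle\min\Big\{\frac{1-\sigma}{1-\rho(\sigma)}:\ 0\le\sigma<1,\ \rho(\sigma)<1\Big\}&\text{if }K<p+1,\\[2mm]
K&\text{if }K\ge p+1 .
\end{cases}
\]
\end{definition}

\begin{proposition}\label{prop:ineq}
The constant $\alpha$ is well defined and exceeds $1$. There are $\lambda\ge1$ and $\mu\ge0$ with $1\le\lambda-\mu\le\alpha$ such that any two states with the same mean capacity satisfy
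\begin{equation}\label{link}
\lambda P+\mu C\le(\alpha+\mu)Q+(\lambda-1)\Gamma .
\end{equation}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:ineq}.

For the lower bound we need a profile that attains $\alpha$ and can be realized in a network.

\begin{definition}
A profile with positive entries and $z<1$ is \emph{admissible} if
\[
x_0\le x_1,\quad t_0\ge t_1,\quad v_0\le v_1,\quad r_0\ge r_1,\qquad \Gamma-C=P-Q>0 .
\]
\end{definition}

For an admissible profile, $D=\bar t\bar x-Q$ and $D'=\bar r\bar v-\Gamma$ are nonnegative. With $s=\bar r-\bar t$ we have
\begin{equation}\label{tight}
\Gamma-C=s\bar x+D=s\bar v-D' .
\end{equation}
Hence $s>0$, and $b:=(\Gamma-C)/s$ lies in $[\bar x,\bar v]$. We use two further conditions:
\[
\text{(H1)}\quad b^p\ge\bar r;\qquad\qquad\text{(H2)}\quad r_1\ge\bar t\ \text{ or }\ v_0=v_1 .
\]
In the hard instances, (H1) will prevent the planner from gaining by widening fewer links. Condition (H2) will also prevent gains from widening links only partly.

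\begin{proposition}\label{prop:ext}
Suppose that $p\le8$, or $K\ge p+1$, or $\kappa(p-2)^2\le p^2$. Then some admissible profile satisfies $\Gamma/C=\alpha$ and (H1). It also satisfies (H2) if $K\ge p+1$ or $\kappa\le\kappa_0(p)$, for a constant $\kappa_0(p)>1$. Moreover, $\alpha_p(\kappa)-1\sim\frac{\sqrt2}{4}p(\kappa-1)$ as $\kappa\to1$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:ext}.

\section{Solution Algorithm}\label{sec:alg}

\subsection{Idea}

We draw a feasible plan in which each link's expansion has the distribution given by its lottery. On each link, the lottery defines a benchmark state and the equilibrium of the random plan defines a response state. Inequality \eqref{vi} bounds the response by the benchmark flows, and \eqref{lp2} bounds the benchmark by the response flows. The multipliers $\lambda$ and $\mu$ combine these two bounds. Only the marginal distributions matter, so one random number suffices and all outcomes can be tried.

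\subsection{Implementation and analysis}

\paragraph{Algorithm 1.}
\begin{enumerate}
\item[(i)] Solve LP.
\item[(ii)] For each link $a$ and each positive grid value $y$, take a half-open interval of length $\Pr(y_a=y)$. Lay the intervals end to end from $0$, keeping those of each link together.
\item[(iii)] For $\theta\in[0,1)$, set $y_a^\theta=y$ if the interval of $(a,y)$ meets $\theta+\mathbb Z$. Set $y_a^\theta=0$ if no interval of $a$ does.
\item[(iv)] Evaluate $F$ within a factor $1+\epsilon$ at each distinct plan $y^\theta$, and return the best.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. It returns a feasible plan with $F(y)\le(1+\epsilon)^2(\alpha+\mu\epsilon)\OPT$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:alg}. The algorithm itself does not use $\alpha$, $\lambda$ or $\mu$.

\section{Hardness of Approximation}\label{sec:hard}

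\subsection{Idea}

Fix an admissible profile. Put $g=z(v_1-v_0)$ and $s_1=r_1-\bar t$, and let
\[
A_1=\Gamma-\bar x\bar r=C-Q\ge0,\qquad A_2=\Gamma-b\bar r=C-b\bar t\ge0 .
\]
Since $\bar v=v_0+g$ and $\Gamma=v_0\bar r+gr_1$, we have
\begin{equation}\label{bid}
(b-v_0)s=gs_1 .
\end{equation}

The network has many identical \emph{core} links, a fraction $z$ of which may be widened. It encodes a Label Cover instance, and every traveler has three kinds of routes. If the instance is satisfiable, a hidden plan produces the benchmark state. Otherwise, under any plan, route times depend essentially only on the mean $T$ and the lowest level $h$ of the core delays. The best normalized times of each kind are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Route & Under the hidden plan & If no good labeling exists\\
\midrule
label route & $Q+A_1=C$ & $\bar xT+A_1=\Gamma+O_1$\\
plain route & $b\bar t+A_2=C$ & $bT+A_2=\Gamma+O_2$\\
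seeking route & at least $(v_0+g)\bar t=C$ & $v_0T+gh=\Gamma+O_3$\\
\bottomrule
\end{tabular}
\end{center}
Here
\[
O_1=\bar x(T-\bar r),\qquad O_2=b(T-\bar r),\qquad O_3=v_0(T-\bar r)+g(h-r_1).
\]
The plain routes stop the planner from profiting by driving travelers off the seeking routes. The next proposition shows that no plan beats $\Gamma$ in the game described by the last column. In it, $\gamma_1,\gamma_2,\gamma_3$ are the shares of the three kinds of routes and $(c,V)$ describes a random core link.

\begin{proposition}\label{prop:game}
Let $\gamma_1,\gamma_2,\gamma_3\ge0$ sum to $1$, and put $\beta=\gamma_1\bar x+\gamma_2b+\gamma_3v_0$. Let $(c,V)$ be random with $c\in[1,\kappa]$ and $\Pr(c>1)\le z$. Let $\Theta=(V/c)^p$ have finite mean $T$ and essential infimum $h$. Assume that
\begin{enumerate}
\item[(a)] $V\ge\beta$, $\E[V-\beta]=\gamma_3g$, and $V=\beta$ whenever $\Theta>h$;
\item[(b)] $O_j\le\min(O_2,O_3)$ for each $j\in\{1,2\}$ with $\gamma_j>0$.
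\end{enumerate}
If (H2) holds, or if (H1) holds and $c\in\{1,\kappa\}$, then $\sum_j\gamma_jO_j\ge0$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:game}.

\subsection{The threshold}

\begin{theorem}\label{thm:hard}
Fix an admissible profile and $\epsilon>0$. Approximating CCBCEP within $\Gamma/C-\epsilon$ is NP-hard in the lane case if (H1) holds, and in the continuous case if (H2) holds. This is so even with $k_a=0.15\,t_{a,0}$ and quadratic expansion costs.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:hard}. Together with Proposition~\ref{prop:ext} and Theorem~\ref{thm:alg}, it gives our main result.

\begin{theorem}\label{thm:main}
Fix $p\ge1$, $\kappa>1$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] CCBCEP has a deterministic polynomial-time $(\alpha_p(\kappa)+\epsilon)$-approximation.
\item[(ii)] If $p\le8$, approximating CCBCEP within $\alpha_p(\kappa)-\epsilon$ is NP-hard, already in the lane case. For larger $p$, the same holds if $\kappa\le(p/(p-2))^2$ or $K\ge p+1$.
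\item[(iii)] If $\kappa\le\kappa_0(p)$ or $K\ge p+1$, this hardness also holds in the continuous case.
\end{enumerate}
\end{theorem}

\section{Numerical Study}\label{sec:num}

The table gives approximate values for $p=4$, where $K\ge p+1$ holds from about $\kappa=2.41$. They are for orientation only and are not used in any proof. The last two columns show an admissible profile satisfying (H2) and the lower bound that it gives in the continuous case. The three listed numbers fix the shapes of the two states, and \eqref{tight} fixes their relative scale.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $K$ & $\alpha_4(\kappa)$ & $\big(z,(t_1/t_0)^{1/4},(r_1/r_0)^{1/4}\big)$ & Lower bound, continuous case\\
\midrule
1.25 & 1.13 & 1.36 & $(0.555,\ 0.915,\ 0.875)$ & 1.36\\
1.5 & 1.48 & 1.78 & $(0.600,\ 0.890,\ 0.760)$ & 1.78\\
2 & 2.90 & 3.05 & $(0.650,\ 0.920,\ 0.605)$ & 3.02\\
2.5 & 5.62 & 5.62 & $(0.688,\ 1.000,\ 0.400)$ & 5.62\\
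\bottomrule
\end{tabular}
\end{center}
In the first two rows, the threshold is well above $K$ and well below the price of anarchy. The largest gap for the continuous case in these rows is about one percent.

\section{Conclusion}\label{sec:con}

We asked how well the locations and sizes of a limited number of road expansions can be chosen in polynomial time.
\begin{itemize}
\item One linear program and polynomially many traffic assignments give a plan within $\alpha_p(\kappa)+\epsilon$ of the optimum, on any network.
\item When projects may have minimum sizes, this factor is optimal unless $\mathrm P=\mathrm{NP}$, for every expansion ratio and every BPR power up to $8$.
\end{itemize}
We have not determined the threshold at intermediate $\kappa$ in the continuous case, where widening a link only partly may help, or at intermediate $\kappa$ for $p>8$. Our hard instances have many OD pairs and are far from planar, so better guarantees may hold on restricted networks.

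\begin{thebibliography}{99}\small
\bibitem{AL} M. Abdulaal and L. J. LeBlanc. Continuous equilibrium network design models. \emph{Transp. Res. B} 13, 1979.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BLS} U. Bhaskar, K. Ligett and L. J. Schulman. Network improvement for equilibrium routing. \emph{IPCO}, 2014. arXiv:1307.3794.
\bibitem{CLSWZ} P. H. Chan, L. C. Lau, A. Schild, S. C. Wong and H. Zhou. Network design for $s$-$t$ effective resistance. \emph{ACM Trans. Algorithms} 18, 2022.
\bibitem{CCOP} L. Cianfanelli, G. Como, A. Ozdaglar and F. Parise. Optimal intervention in transportation networks. arXiv:2102.08441.
\bibitem{CSS} J. R. Correa, A. S. Schulz and N. E. Stier-Moses. Selfish routing in capacitated networks. \emph{Math. Oper. Res.} 29, 2004.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
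\bibitem{GHK} M. Gairing, T. Harks and M. Klimm. Complexity and approximation of the continuous network design problem. \emph{SIAM J. Optim.} 27, 2017.
\bibitem{GL} L. Guo and J. Li. Cardinality-constrained bilevel capacity expansion. arXiv:2509.13209.
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. AMS} 43, 2006.
\bibitem{Kun} G. Kun. Constraints, MMSNP and expander relational structures. \emph{Combinatorica} 33, 2013.
\bibitem{LeBlanc} L. J. LeBlanc. An algorithm for the discrete network design problem. \emph{Transp. Sci.} 9, 1975.
\bibitem{Madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} 20, 1949.
\bibitem{MS} K. Makarychev and M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. \emph{J. ACM} 65, 2018.
\bibitem{Marcotte} P. Marcotte. Network design problem with congestion effects: a case of bilevel programming. \emph{Math. Program.} 34, 1986.
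\bibitem{MV} H. Moulin and J.-P. Vial. Strategically zero-sum games. \emph{Int. J. Game Theory} 7, 1978.
\bibitem{PG} D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. \emph{EC}, 2021. arXiv:2105.07480.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{R03} T. Roughgarden. The price of anarchy is independent of the network topology. \emph{J. Comput. Syst. Sci.} 67, 2003.
\bibitem{R06} T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{TSG} J. Tian, S. Sun and L. Guo. A value function perturbation approach to continuous network design. arXiv:2612.38737.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:lp}}\label{app:lp}

Choose a rational $\delta$ of order $\epsilon$ with $(1+\delta)^{2p+1}\le1+\epsilon/2$. Choose $\xi>0$ so that $\sum_a\xi\,t_a(0,\xi)$ is at most $\epsilon/2$ times the least total free-flow time. The expansion grid consists of $0$ and the values $y\le u_a$ with $c_a+y=(c_a+l_a)(1+\delta)^j$, $j\ge0$. The flow grid consists of the values $\xi(1+\delta)^j$, up to the first that exceeds the total demand.

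Let $y^*$ be optimal, with UE flow $x^*$ and travel times $t^*$. Round $y^*$ down and $x^*$ up to grid values $y$ and $x$, and let $t=t(y,x)$. Then \eqref{lp1} holds, expansion costs do not increase, and $t\ge t^*$. Also $\langle t,x\rangle\le(1+\epsilon)\langle t^*,x^*\rangle$, by treating links with $x_a^*\le\xi$ separately. By \eqref{vi},
\[
\langle t^*,x^*\rangle=\min_{v\in\gV}\langle t^*,v\rangle\le\min_{v\in\gV}\langle t,v\rangle,
\]
so \eqref{lp2} holds as well. \qed

\subsection{Proof of Proposition \ref{prop:ineq}}\label{app:ineq}

\emph{Reduction to profiles.} In each state, replace $c$ by a $\{1,\kappa\}$-valued variable with the same conditional mean given $w$. This changes none of $\Gamma,Q,P,C$, and both states now have the same $z$. Then replace $w$ by $\E[w^{p+1}\mid c]^{1/(p+1)}$. This preserves $\Gamma$ and $Q$. By Jensen's inequality it increases the mean flow and the mean delay, strictly unless $w$ was already a function of $c$. So it suffices to treat profiles.

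\emph{The function $\rho$.} Parametrize a profile by $z$, the two summands of $Q$ and the two summands of $\Gamma$. All means are continuous in these parameters, and $P+\sigma C-Q\to-\infty$ as $Q\to\infty$ with $\Gamma=1$. A positive summand on an event of probability zero is never optimal. Thus $\rho(\sigma)$ is a maximum of affine functions of $\sigma$ over a fixed compact set. By homogeneity,
\begin{equation}\label{rho}
P+\sigma C\le Q+\rho(\sigma)\Gamma
\end{equation}
for all pairs of states with equal mean capacity. Taking two equal states with $\bar t\bar x>Q$ shows that $\rho(\sigma)>\sigma$.

H\"older's inequality gives $\bar r^{\,p+1}\le\Gamma^p\,\E c^{-p}$ and $\bar x^{p+1}\le Q\,\bar c^{\,p}$. Hence
\begin{equation}\label{holder}
P\le(KQ)^{1/(p+1)}\Gamma^{p/(p+1)} .
\end{equation}
For $Q,\Gamma>0$, equality holds exactly when $v$ and $t$ are constant and $z$ attains $K$.

If $K\ge p+1$, then \eqref{holder} gives $(p+1)P\le KQ+p\Gamma$. Take $\lambda=p+1$ and $\mu=0$.

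If $K<p+1$, maximizing over $Q$ in \eqref{holder} gives
\[
\rho(0)=\frac p{p+1}\Big(\frac K{p+1}\Big)^{1/p}<\frac p{p+1}.
\]
The function $(1-\rho(\sigma))/(1-\sigma)$ is continuous and less than $1$ on $[0,1)$. It is positive at $0$ and tends to $-\infty$ as $\sigma\to1$. It therefore has a maximum $1/\alpha\in(0,1)$ at some $\sigma^*$. Take $\lambda=1/(1-\rho(\sigma^*))$ and $\mu=\sigma^*\lambda$. Then $\lambda-\mu=\alpha$, and \eqref{link} is \eqref{rho} multiplied by $\lambda$.

We note for later use that $\sigma^*>0$. Every maximizer defining $\rho(0)$ has $v$ and $t$ constant and $P=(p+1)Q$, so $C=1/(p+1)$. By Danskin's theorem, $\rho'(0+)=1/(p+1)<1-\rho(0)$. The function above is therefore increasing at $0$. \qed

\subsection{Proof of Proposition \ref{prop:ext}}\label{app:ext}

If $K\ge p+1$, take $z$ attaining $K$, $v\equiv1$ and $x=c/\bar c$. This profile is admissible, has $\Gamma/C=K$ and $b=1$, and satisfies (H1) and (H2).

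Assume now that $K<p+1$. Taking $z=3/4$ shows that $K\ge\frac14(\frac{1+3\kappa}4)^p$. For $p=3,\dots,8$, this bound exceeds $9$ at $\kappa=(p/(p-2))^2$. So in all remaining cases,
\begin{equation}\label{range}
p=1\qquad\text{or}\qquad 1-1/\kappa\le4(p-1)/p^2 .
\end{equation}
Write $\sigma=\sigma^*\in(0,1)$ and $\rho=\rho(\sigma)$. Call a profile with $\Gamma>0$ \emph{extremal} if it gives equality in \eqref{rho}.

\paragraph{Step 1: optimality conditions.}
Consider an extremal profile with $0<z<1$. Its entries are positive, since raising a zero entry would increase $P+\sigma C-Q-\rho\Gamma$. Differentiating in $v_i$ and $x_i$ gives
\begin{equation}\label{foc}
\frac{p\bar x}{v_i}+\frac{\sigma\bar t}{r_i}=(p+1)\rho,\qquad
\frac{p\sigma\bar v}{x_i}+\frac{\bar r}{t_i}=p+1\qquad(i=0,1).
\end{equation}
So in each state, $w(c)$ is the unique maximizer in
\[
\psi(c)=\max_{w\ge0}\big[a_1w^p+c(a_2w-a_3w^{p+1})\big],
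\]
where $(a_1,a_2,a_3)$ is $(\bar x,\sigma\bar t,\rho)$ for the response and $(\sigma\bar v,\bar r,1)$ for the benchmark. We use this to define $w(c)$ for all $c\in[1,\kappa]$. The first-order condition reads
\[
\pi:=\frac{pa_1}{(p+1)a_3cw},\qquad 1-\pi=\frac{a_2}{(p+1)a_3w^p}.
\]
Put $n=1-\pi+\pi/p$. Implicit differentiation gives
\[
\nu:=-\frac{d\log w}{d\log c}=\frac{\pi}{pn}\in(0,1),\qquad 1-\nu=\frac{1-\pi}n .
\]
Thus the flow strictly increases with $c$, while the delay, $\pi$ and $\nu$ strictly decrease.

No extremal profile has $z\in\{0,1\}$. Otherwise its two constant ratios $w$ would also form an extremal profile with $z=1/2$, since $\Gamma,Q,P,C$ are then all proportional to $\bar c$. That contradicts the strict decrease of the delay.

\paragraph{Step 2: the extremal profile is unique up to scale.}
Define the \emph{effective capacities} $e=\bar x/\bar t^{1/p}$ and $e'=\bar v/\bar r^{1/p}$, and let $\zeta=\log(z/(1-z))$. By \eqref{foc}, the response's $w(c)$ is $\bar t^{1/p}$ times a fixed function of $c/e$. The benchmark's is $\bar r^{1/p}$ times a fixed function of $c/e'$. Hence every extremal profile satisfies
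\begin{equation}\label{system}
\log e'=\Phi_1(\zeta,\log e),\qquad\log e=\Phi_2(\zeta,\log e')
\end{equation}
for two fixed smooth functions with values in $[0,\log\kappa]$.

Consider either function $\Phi$ at any argument. Let $q$ and $q'$ be the shares of the mean flow and the mean delay that come from $c=\kappa$. Flow is proportional to $1/\pi$ and delay to $1/(1-\pi)$. So with $\hat\pi=(1-z)\pi_1+z\pi_0$,
\[
q-z=\frac{z(1-z)(\pi_0-\pi_1)}{\hat\pi},\qquad z-q'=\frac{z(1-z)(\pi_0-\pi_1)}{1-\hat\pi}.
\]
The two partial derivatives of $\Phi$ are $A$ and $-B$, where
\[
A=(q-z)+\frac{z-q'}p=(q-q')\big((1-z)n_1+zn_0\big),\qquad B=(q-q')(\nu_0-\nu_1)\in(0,1).
\]
The two flows differ by a factor of at most $\kappa$, so $A\le M:=(1-z)(1-1/\kappa)+z/p$. Since $\nu_0-\nu_1<1-\nu_1<1$ and $n_0\ge1/p$, we also have
\[
\frac AB>(1-z)\frac{n_1^2}{1-\pi_1}+\frac zp\ge M .
\]
The last step is clear for $p=1$. For $p\ge2$ it follows from \eqref{range}, because $n=\frac1p+\frac{p-1}p(1-\pi)$ gives $n^2\ge4(1-\pi)(p-1)/p^2$.

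As $B_1B_2<1$, system \eqref{system} has a unique solution for each $\zeta$, and it depends smoothly on $\zeta$. The two bounds give
\[
\frac{d\log e'}{d\zeta}=\frac{A_1-B_1A_2}{1-B_1B_2}>0,\qquad
\frac{d\log e}{d\zeta}=\frac{A_2-B_2A_1}{1-B_1B_2}>0,
\]
where $A_j,B_j$ belong to $\Phi_j$. So $z$ determines an extremal profile up to scale, and a larger $z$ gives larger $e$ and $e'$.

Suppose that two extremal profiles have different $z$. Multiply the flows of the one with smaller $z$ by a factor $\theta$. Let $\theta_x,\theta_t,\theta_v,\theta_r$ be the factors that make the corresponding means of the two profiles equal. The ordering of effective capacities says that $\theta_t<\theta_x$ and $\theta_r<\theta_v$. Hence the closed interval between $\theta_r$ and $\theta_x$ meets the closed interval between $\theta_t$ and $\theta_v$. Choose $\theta$ in both, and mix the two profiles with equal weights. Writing $\Delta$ for their differences, the mixture has
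\[
P+\sigma C-Q-\rho\Gamma=-\tfrac14\big(\Delta\bar r\,\Delta\bar x+\sigma\,\Delta\bar t\,\Delta\bar v\big).
\]
Both products are nonpositive by the choice of $\theta$. By \eqref{rho}, both are zero and the mixture gives equality. The strictness in Appendix~\ref{app:ineq} then shows that $w$ is a function of $c$ in both mixed states. So the two profiles have the same $x_i$ and $v_i$. Their values of $z$ differ, so $\Delta\bar r\,\Delta\bar x<0$, a contradiction.

\paragraph{Step 3: admissibility.}
By Step 2 and Danskin's theorem, $\rho(\cdot)$ is differentiable at $\sigma$, with derivative $C/\Gamma$. Optimality of $\sigma$ gives $C/\Gamma=(1-\rho)/(1-\sigma)=1/\alpha$. Hence $P-Q=\rho\Gamma-\sigma C=\Gamma-C>0$. With Step 1, the extremal profile is admissible.

\paragraph{Step 4: $z\ge1/2$.}
Let $\Psi$ be the sum of the two functions $\psi$. Stationarity in $z$ gives $\Psi(1)=\Psi(\kappa)$. Since $\psi'=a_2w-a_3w^{p+1}$, equality in \eqref{rho} reads
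\begin{equation}\label{psi}
(1-z)\Psi'(1)+z\kappa\Psi'(\kappa)=0 .
\end{equation}
Next, $\psi''=pa_1\nu w^p/c^2>0$, so $\Psi'(1)<0<\Psi'(\kappa)$. As $\pi cw$ is constant, $c^3\psi''$ is a constant multiple of $w^{p-1}/n$, which is nonincreasing. Integration by parts gives
\[
(\kappa-1)\big(\Psi'(1)+\kappa\Psi'(\kappa)\big)=\int_1^\kappa\frac{(\kappa+1)c-2\kappa}{c^3}\cdot c^3\Psi''(c)\,dc .
\]
The first factor has integral zero and changes sign once, from negative to positive. The integral is therefore nonpositive, and \eqref{psi} yields $z\ge1/2$.

\paragraph{Step 5: $e'\le e$.}
In both states, $(1-\pi)/\pi^p$ is proportional to $c^p$. So $\pi_0$ determines the function $\pi(c)$, monotonically. The ratio $\E[1/(1-\pi)]/\E[1/\pi]$ increases with $\pi_0$. It equals $pP/(\sigma C)$ for the response and $p\sigma C/P$ for the benchmark.

Multiplying the first equation of \eqref{foc} by $r_iv_i$ and averaging gives $pP+\sigma C=(p+1)\rho\Gamma$. Since $\rho\Gamma>\sigma C$, we get $P>\sigma C$. The response thus has the larger $\pi$, the larger $\nu$ and the smaller ratio $w(\kappa)/w(1)$. Effective capacity increases with this ratio on $(1/\kappa,1)$, with logarithmic derivative $q-q'>0$. Hence $e'\le e$.

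\paragraph{Step 6: condition (H1).}
Scale so that $v_0=r_0=1$. Put
\[
u=\bar r^{1/p},\qquad a=1-u^p,\qquad a'=1-\bar v^{-p},\qquad S=a+a'-aa'=1-(u/\bar v)^p .
\]
Suppose that $b<u$. Then $\bar x<u$, so $\bar t^{1/p}=\bar x/e<u/e'=u^2/\bar v$, and therefore $s>u^pS$. The inequalities $1-u\ge a/p$ and $\bar v-1\le a'/(p(1-a'))$ give $\bar v-u\ge(\bar v-1)S/a'$. By \eqref{tight},
\[
D'=s(\bar v-b)>u^p(\bar v-1)S^2/a' .
\]
On the other hand, $1-z\le u^p$, and $1-r_1=a/z\le\min(2a,1)$ by Step 4. So
\[
D'=(1-z)(1-r_1)(\bar v-1)\le u^p(\bar v-1)\min(2a,1).
\]
If $a\le1/2$, then $S^2\ge4a(1-a)a'\ge2aa'$. If $a\ge1/2$, then $S^2\ge(1+a')^2/4\ge a'$. Either way the two bounds on $D'$ conflict. Hence $b\ge u$.

\paragraph{Step 7: small expansions.}
Let $k=\log\kappa\to0$, so that $K<p+1$ and \eqref{range} hold. Scale so that $\bar t=1$, and put $R=\bar r^{1/p}>1$. By \eqref{tight},
\begin{equation}\label{small}
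(R^p-1)(Re'-e)=D+D' .
\end{equation}
Within each state, flow and delay vary by a factor $1+O(k)$. So the right side is $O(k^2)R^{p+1}$, and both $e$ and $e'$ equal $1+zk+O(k^2)$. It follows that $R\to1$.

Now \eqref{foc} gives $\sigma,\rho\to1$, and so $\pi\to p/(p+1)$ and $\nu\to1/2$ uniformly in both states. Thus $\Psi''\to p$ uniformly. With $\Psi(1)=\Psi(\kappa)$ and \eqref{psi}, this gives $z\to1/2$. In each state the two delays differ by $(1+o(1))pk/2$ and the two flows by $(1+o(1))k/2$, so $D\sim D'\sim pk^2/16$. Then \eqref{small} gives $R-1\sim k/\sqrt8$. Finally,
\[
\alpha-1=s-D'/\bar v\sim\frac{\sqrt2}4pk,\qquad
r_1-\bar t=s-(1-z)(r_0-r_1)\sim\frac{\sqrt2-1}4pk .
\]
The second quantity is positive for small $k$, which is (H2). \qed

\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

The intervals of one link have total length at most $1$, and all intervals together have length at most $\tau$. So every $y^\theta$ is well defined and feasible. The plan changes only when $\theta+\mathbb Z$ passes an endpoint, so there are polynomially many plans. Each is evaluated by minimizing the Beckmann potential, a convex program. Its optimality gap at a flow $v$ is at least $\sum_ak_a(c_a+y_a)^{-p}|v_a-v_a(y)|^{p+1}/(p+1)$, so polynomially many digits suffice.

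For uniform $\theta$, the expansion $y_a^\theta$ has the distribution of the lottery's $y_a$. Let $v_a$ and $r_a$ be the UE flow and travel time on $a$ under $y^\theta$. Put $X=\sum_a\E[r_av_a]$ and $Y=\sum_a\E[t_ax_a]$. By \eqref{vi} and \eqref{lp1}, $X\le\sum_a\bar r_a\bar x_a$. Since $\bar v\in\gV$, constraint \eqref{lp2} gives $(1-\epsilon)Y\le\sum_a\bar t_a\bar v_a$. Therefore
\[
X\le\mu\epsilon Y+\sum_a\Big(\lambda\bar r_a\bar x_a+\mu\bar t_a\bar v_a-(\lambda-1)\E[r_av_a]-\mu\E[t_ax_a]\Big).
\]
Split each travel time into its free-flow part and its congestion part. The free-flow part of the summand is
\[
t_{a,0}\big((\lambda-\mu)\bar x_a-(\lambda-\mu-1)\bar v_a\big)\le\alpha t_{a,0}\bar x_a .
\]
The congestion part is $k_ac_a(\lambda P+\mu C-(\lambda-1)\Gamma-\mu Q)$, for two states with the same distribution of capacity. By \eqref{link}, it is at most $\alpha k_ac_aQ$. Summing gives $X\le(\alpha+\mu\epsilon)Y$.

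The expected expansion cost equals that of LP. So some $y^\theta$ costs at most $\alpha+\mu\epsilon$ times the value of LP, and Proposition~\ref{prop:lp} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:game}}\label{app:game}

Suppose first that $\gamma_3=1$, so $\beta=v_0$. We claim that $h\ge r_1$. This is immediate if $g=0$. If $g>0$ and $h<r_1$, then $V>\beta$ implies $\Theta=h<r_0$, hence $c>1$ and $V\le\kappa h^{1/p}<v_1$. This gives $\E[V-\beta]<z(v_1-v_0)=g$, contradicting (a). So $\Theta\ge r_1$ always, and $\Theta\ge r_0$ with probability at least $1-z$. Thus $T\ge\bar r$ and $O_3\ge0$.

Now let $\gamma_3<1$. If $T\ge\bar r$, then $O_1,O_2\ge0$, and $O_3\ge0$ by (b). It remains to rule out $T<\bar r$, so assume it. If $\gamma_1>0$, then $O_1\le O_2$ and $\bar x\le b$ force $\bar x=b$. In every case, therefore,
\[
O_2\le O_3,\qquad\beta=(1-\gamma_3)b+\gamma_3v_0 .
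\]
If $g=0$, then $\beta=v_0=v_1$ by \eqref{bid}, which gives $T\ge\bar r$. So $g>0$, and \eqref{bid} turns $O_2\le O_3$ into
\begin{equation}\label{hT}
h-r_1\ge\frac{s_1}s(T-\bar r).
\end{equation}

\emph{Case $s_1\ge0$.} Here $\beta\ge v_0$, so $T\ge(1-z)r_0+zh$. With \eqref{hT}, this gives $T-\bar r\ge(zs_1/s)(T-\bar r)$. Since $zs_1<s$, it contradicts $T<\bar r$.

\emph{Case $s_1<0$.} Here (H2) fails, so (H1) holds and $c\in\{1,\kappa\}$. Let $z'=\Pr(c=\kappa)\le z$. By \eqref{hT}, $h>r_1$. So $V\ge v_1$ when $c=\kappa$, and $\gamma_3g\ge z'(v_1-\beta)$. By \eqref{bid},
\[
bs=\beta s+\gamma_3gs_1\le\beta(s-z's_1)+z'v_1s_1 .
\]
Put $m(z')=(\bar r-z'r_1)/(1-z')$. From $(1-z')\beta^p+z'r_1\le T<\bar r$ we get $\beta^p<m(z')$. Also $s-z's_1=(1-z')(m(z')-\bar t)>0$. Hence
\[
bs<H(z'):=(1-z')\,\phi(m(z'))+z'v_1s_1,\qquad\text{where }\phi(m)=m^{1+1/p}-\bar t\,m^{1/p}.
\]
The function $\phi$ is convex. So $H$ is convex on $[0,z]$, being the perspective of $\phi$ along a line plus a linear term. But $H(z)=\Gamma-C=bs$, and $H(0)=s\bar r^{1/p}\le bs$ by (H1). This is a contradiction. \qed

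\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\subsubsection*{Three tools}

A Label Cover instance is a biregular bipartite multigraph with sides $U,W$, label sets $\Sigma_U,\Sigma_W$, and a map $\pi_f:\Sigma_U\to\Sigma_W$ on each edge $f$. A labeling satisfies an edge $f=(u,w_f)$ if $\pi_f$ sends the label of $u$ to that of $w_f$. Let $E(u)$ be the set of edges at $u$.

\begin{lemma}\label{lem:lc}
For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges. This holds with degrees and label sets bounded in terms of $\delta$, and with
\begin{equation}\label{sampler}
\E_u\big|\E_{f\in E(u)}\varphi(w_f)-\E_w\varphi(w)\big|\le\delta\qquad\text{for all }\varphi:W\to[0,1].
\end{equation}
\end{lemma}
\begin{proof}
Without \eqref{sampler}, this is the standard consequence of \cite{ALMSS,Raz,Feige}. Take an explicit constant-degree regular expander on $U$ whose nontrivial normalized eigenvalues are at most $\delta$ in absolute value \cite{HLW}. Replace each $u$ by a vertex that carries copies of the edges of its expander neighbors and is labeled by a tuple of their labels. The eigenvalue bound gives \eqref{sampler}, and satisfiability is preserved. Conversely, giving each old vertex the label of a random one of its copies preserves the satisfied fraction in expectation.
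\end{proof}

\begin{lemma}\label{lem:template}
For all integers $m,\chi,\ell$ and all $\delta'>0$, there are integers $N,d$ and $\chi$ lists, each of $dN$ tuples in $[N]^m$, with the following properties.
\begin{enumerate}
\item[(a)] In each list, each coordinate takes each value exactly $d$ times.
\item[(b)] For each list and all $Z_1,\dots,Z_m\subseteq[N]$, the fraction of tuples in $Z_1\times\dots\times Z_m$ is within $\delta'$ of $\prod_j(|Z_j|/N)$.
\item[(c)] The bipartite multigraph that joins every tuple of every list to its $m$ entries in $[N]$ has no cycle of length at most $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Build each list from $d$ blocks of $N$ tuples, filling each coordinate of each block by an independent random permutation. Then (a) holds. Exposing the entries one at a time and applying Azuma's inequality, a given instance of (b) fails with tolerance $\delta'/2$ with probability at most $2\exp(-\delta'^2dN/(32m))$. For a large constant $d$, a union bound covers all $\chi2^{mN}$ instances.

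As $N\to\infty$, the degrees and the expected number of short cycles stay bounded. We remove these cycles by the switching argument of Erd\H{o}s and Sachs. Take an edge on a short cycle. Take another edge, of the same list and coordinate, that lies on no short cycle and is at distance more than $\ell$ from the first. Exchange their entries. This destroys a short cycle, creates none and preserves (a). Boundedly many exchanges alter the fractions in (b) by $O(1/N)$.
\end{proof}

\begin{lemma}\label{lem:stab}
Fix a plan with UE flow $v$. Let $x\in\gV$ and $\mathrm{gap}=\langle t(x),x\rangle-\min_{f\in\gV}\langle t(x),f\rangle$. Then $\langle t(v),v\rangle\le(1+\theta)^p\langle t(x),x\rangle+\mathrm{gap}/\theta$ for every $\theta>0$.
\end{lemma}
\begin{proof}
By \eqref{vi}, $\langle t(v),v\rangle\le\langle t(v),x\rangle$, and the nonnegative terms $(t_a(v_a)-t_a(x_a))(v_a-x_a)$ sum to at most the gap. If $v_a\le(1+\theta)x_a$, then $t_a(v_a)\le(1+\theta)^pt_a(x_a)$. Otherwise $(t_a(v_a)-t_a(x_a))x_a$ is at most the corresponding term divided by $\theta$.
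\end{proof}

\subsubsection*{The network}

Take an instance from Lemma~\ref{lem:lc}. Below, $o(1)$ refers to $\delta\to0$ with the profile fixed, uniformly over instances. In the construction we replace $z,x_0,x_1,v_0,b,g$ and the constants $A_1,A_2$ of Section~\ref{sec:hard} by positive rationals within $\delta$ of them. We keep their names. Their identities then hold up to $o(1)$.

\emph{Cells.} Choose an integer $q$ with $zq$ an integer, and let $\Omega=[q]^{\Sigma_W}$. The cells of $u$ are the elements of $\Lambda_u=E(u)\times\Omega$. A label $i\in\Sigma_U$ \emph{marks} the cell $(f,\omega)$ if $\omega_{\pi_f(i)}\le zq$. Choose $n$ so that $nx_0,nx_1,nv_0,nb,ng$ are integers, each at least $(|\Sigma_U|+2)/\delta^2$. Let $L=n|\Lambda_u|$.

\emph{Segments.} A segment is a sequence of \emph{slots}, each tagged with a cell. Each $u$ has the following segments, with no slots in common.
\begin{itemize}
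\item For each label $i$, a \emph{label segment} has $nx_1$ slots for each cell that $i$ marks and $nx_0$ slots for each other cell.
\item The \emph{plain segment} has $nb$ slots for each cell, and the \emph{stem} has $nv_0$ slots for each cell.
\item Call a sequence of $Lg$ cells \emph{balanced} if no label marks more than a fraction $z+\delta^{1/12}$ of its terms. Each balanced sequence tags $\lceil\delta^{-Lg-1}\rceil$ \emph{branches}.
\end{itemize}
Segments other than branches are called \emph{regular}. Let $m$ bound the number of slots of any $u$, and number these slots. Color $U$ with a bounded number $\chi$ of colors so that vertices with a common neighbor get different colors. Apply Lemma~\ref{lem:template} with $\delta'=\delta2^{-m}$ and with $\ell$ specified below, and assign one list to each color.

\emph{Core links.} There is a core link for each $(w,\omega,j)\in W\times\Omega\times[N]$, and no two share a node. Choose a rational $c_*>0$ so small that $\xi=c_*^p/0.15\le\delta/m$. Each core link has capacity $c_*$, free-flow time $\xi$ and $u_a=(\kappa-1)c_*$. At relative capacity $c$ and flow $V$, its travel time is $\xi+(V/c)^p$. Only core links can be widened, and $\tau$ is $z$ times their number. Expansion costs are quadratic, with a coefficient so small that they contribute at most $\delta$ per core link to $F$.

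\emph{OD pairs.} For each $u$ and each tuple $J$ of its color, there is an OD pair with its own origin and destination. Its slot number $k$, if tagged $(f,\omega)$, stands for the core link $(w_f,\omega,J_k)$. Its \emph{intended routes} are the label segments, the plain segment, and the stem followed by any one branch. The last are the seeking routes.

Private \emph{connector} links join the origin, the consecutive core links of each intended route, and the destination. Each connector has free-flow time $\xi$. We add $LA_1$ on the first connector of each label route and $LA_2$ on that of the plain route. Connector capacities are so large that congestion adds at most $\xi$. A cycle of very slow links through all nodes makes the network strongly connected.

Every OD pair has demand $1/(nd\deg_W)$, where $\deg_W$ is the degree on the side $W$. The total demand is then the number of core links divided by $L$. We normalize total costs by the number of core links and route times by $L$. Normalized total travel time then equals the travelers' mean normalized route time.

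\emph{Only intended routes are used.} Consider the incidence multigraph of OD pairs and core links, with one edge per slot. The map $(u,J)\mapsto J$, $(w,\omega,j)\mapsto j$ sends it to the graph of Lemma~\ref{lem:template}(c). By the coloring, this map is injective on the edges at each vertex. So the incidence graph also has no cycle of length at most $\ell$. In particular, the slots of one OD pair stand for distinct links.

An unintended simple route that avoids the slow links must leave one of its pair's core links by a foreign connector, and later return to a different one. This closes a cycle in the incidence graph, so the route uses at least $\ell/2-1$ connectors. If only intended routes are used, every core flow is at most $m$, so their times are bounded independently of $\ell$. Choose $\ell$ so that $(\ell/2-1)\xi$ exceeds this bound, and make the slow links exceed it too. Under every plan, an equilibrium restricted to intended routes is then a UE.

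All the parameters $q,n,m,\chi,\ell,N,d$ depend only on $\delta$ and the profile. The construction is therefore deterministic and takes polynomial time.

\subsubsection*{Satisfiable instances}

Take a satisfying labeling. Widen $(w,\omega,j)$ fully if the coordinate of $\omega$ indexed by the label of $w$ is at most $zq$. This widens exactly $\tau$ links. Send each OD pair along the segment of its own label. By Lemma~\ref{lem:template}(a), widened links carry flow $x_1$ and the other core links carry $x_0$.

Up to $o(1)$, normalized route times are as follows. The chosen route takes $Q+A_1=C$. On any other label route, an edge $f$ contributes $Q$ if the two labels have the same image under $\pi_f$, and $\bar t\bar x\ge Q$ otherwise. Averaging over $f$, such a route takes at least $C$. The plain route takes $b\bar t+A_2=C$. Since branches are balanced and $t_1\le t_0$, every seeking route takes at least $(v_0+g)\bar t=C$.

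The normalized gap is thus $o(1)$. By Lemma~\ref{lem:stab}, the normalized optimum is at most $C+o(1)$.

\subsubsection*{Instances with no good labeling}

Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. We first prove two properties.
\begin{enumerate}
\item[(P1)] Let $\varphi$ be any $[0,1]$-valued function on core links. For each OD pair, take the largest deviation between $\E\varphi$ and the mean of $\varphi$ on one of its regular segments. The average of this deviation over OD pairs is $o(1)$, uniformly in $\varphi$.
\item[(P2)] Fix $\epsilon_0>0$. If $Z$ is any set of core links of density at least $\epsilon_0$, then all but a fraction $o(1)$ of the OD pairs have a branch inside $Z$.
\end{enumerate}

By convexity, it suffices to prove (P1) for the indicator of a set $Z$. Let $\bar\varphi(w,\omega)$ be the density of $Z$ among the $N$ links $(w,\omega,\cdot)$, and view $\bar\varphi$ also as a function on cells. Define
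\[
a_u=\E_{\Lambda_u}\bar\varphi,\qquad k_{u,i}=\E_{\Lambda_u}\big[\bar\varphi\cdot(\mathbf 1_{\text{marked by }i}-z)\big].
\]
By \eqref{sampler}, $\E_u|a_u-\E\varphi|\le\delta$.

The functions $\mathbf 1[\omega_j\le zq]-z$, $j\in\Sigma_W$, are orthogonal and have norm at most $1$. So for each $w$, at most $\delta^{-2/3}$ of them have inner product with $\bar\varphi(w,\cdot)$ larger than $\delta^{1/3}$ in absolute value. Call their indices the candidates of $w$. Give $u$ a label $i$ maximizing $|k_{u,i}|$, and let $\theta_u$ be the fraction of its edges that send this label to a candidate. Then $|k_{u,i}|\le\delta^{1/3}+\theta_u$. Giving each $w$ a random candidate satisfies a fraction at least $\delta^{2/3}\E_u\theta_u$ of the edges in expectation. Hence
\begin{equation}\label{decode}
\E_u\max_i|k_{u,i}|\le2\delta^{1/3}.
\end{equation}

Fix $u$ and draw a random tuple of its color. By Lemma~\ref{lem:template}(b), the pattern of slots that lie in $Z$ is within total variation distance $\delta$ of independent coin flips with means $\bar\varphi$. Under independence, the mean on the plain segment or the stem has expectation $a_u$. The mean on label segment $i$ has expectation $a_u+k_{u,i}(x_1-x_0)/\bar x$. The variances of these $|\Sigma_U|+2$ means sum to at most $\delta^2$. With \eqref{decode}, this proves (P1).

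For (P2), all but a fraction $o(1)$ of the vertices $u$ have $a_u\ge\epsilon_0/2$ and $\max_i|k_{u,i}|\le\delta^{1/6}$. For such a $u$, draw $Lg$ independent cells with probabilities proportional to $\bar\varphi\,\mathbf 1[\bar\varphi\ge\delta]$. Each label marks a drawn cell with probability $z+O(\delta^{1/6}/\epsilon_0)$. For small $\delta$, Chebyshev's inequality and a union bound over labels show that some outcome is balanced. Under independence, each branch tagged by this outcome lies in $Z$ with probability at least $\delta^{Lg}$. So the fraction of tuples for which none does is at most $e^{-1/\delta}+\delta$. This proves (P2).

\smallskip
We now show that every feasible plan has normalized travel time at least $\Gamma-o(1)$. Otherwise there is a sequence of such instances and plans, with $\delta\to0$, whose normalized travel time is at most $\Gamma-\epsilon_1$ for a fixed $\epsilon_1>0$. Let $(c,V)$ be the relative capacity and UE flow of a uniformly random core link, and let $\Theta=(V/c)^p$. Since $\E V^{p+1}\le\kappa^p\Gamma$, both $V$ and $\Theta$ are uniformly integrable. Pass to a subsequence along which the law of $(c,V)$ converges, as do the shares $\gamma_1,\gamma_2,\gamma_3$ of label, plain and seeking routes. Define $\beta,T,h$ from the limit as in Proposition~\ref{prop:game}. In the limit $\Pr(c>1)\le z$, and $c\in\{1,\kappa\}$ in the lane case.

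\emph{Regular flow.} Let $V'$ be the flow due to regular segments. By (P1), $\E[\varphi V']=\beta\,\E\varphi+o(1)$ uniformly in $\varphi$. Taking for $\varphi$ the indicators of $\{V'>\beta\}$ and of its complement gives $\E|V'-\beta|\to0$. So in the limit, $V\ge\beta$ and $\E[V-\beta]=\gamma_3g$.

\emph{Route times.} The following statements hold for all but a fraction $o(1)$ of the OD pairs. Applying (P1) to truncations of $\Theta$ shows that every regular segment has mean delay at least $T-o(1)$. For the plain segment and the stem, the average of this mean over all OD pairs is exactly $\E\Theta$, by Lemma~\ref{lem:template}(a). So for these two it is $T+o(1)$. For each fixed $\epsilon'>0$, the set $\{\Theta<h+\epsilon'\}$ has density bounded away from zero. So by (P2), some branch has mean delay at most $h+o(1)$.

Up to $o(1)$, every label route therefore takes at least $\Gamma+O_1$, the plain route takes $\Gamma+O_2$, and the best seeking route takes at most $\Gamma+O_3$. A kind of route with a positive limiting share is used by a positive fraction of the OD pairs. The UE condition then gives hypothesis (b) of Proposition~\ref{prop:game}.

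\emph{Branch flow.} Travelers on seeking routes use a fastest branch. Hence
\[
\E\big[(V-V')\min(\Theta,h+1)\big]\le\gamma_3gh+o(1).
\]
In the limit $\Theta\ge h$ and $\E[V-\beta]=\gamma_3g$, so $V=\beta$ whenever $\Theta>h$. This completes hypothesis (a).

By Fatou's lemma and Proposition~\ref{prop:game}, the lower limit of the normalized travel time is at least
\[
\E[\Theta V]+\gamma_1A_1+\gamma_2A_2=\beta T+\gamma_3gh+\gamma_1A_1+\gamma_2A_2=\Gamma+\sum_j\gamma_jO_j\ge\Gamma,
\]
a contradiction.

The normalized optimum is thus at most $C+o(1)$ for satisfiable instances and at least $\Gamma-o(1)$ for instances with no good labeling. Fixing a small enough $\delta$ proves the theorem. \qed

\end{document}
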